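# No TGD Language with Explicit Polynomial Time Bounds Expresses All Tractable TGD Ontologies, Assuming a Subexponentially Hard Disjoint NP-Pair

Claude

*Autonomous unpublished manuscript*

## Abstract

Many classes of tuple-generating dependencies (TGDs) have been designed to make ontology-mediated query answering polynomial in the size of the data. We ask whether a single language can express everything that is tractable. Assume that some disjoint NP-pair needs separating circuits of size $2^{m^\varepsilon}$ at all large lengths $m$, which is the case if factoring is that hard. We prove that every effective language of homomorphism-closed queries with computable polynomial, or even quasi-polynomial, time bounds then misses a polynomial-time query defined by TGDs. Under the same assumption, the homomorphism-closed part of least fixed-point logic has no effective syntax. The theorem cannot be made unconditional without proving $\mathrm P\ne\mathrm{NP}$. We construct a decidable class of TGD sets that defines exactly the tractable TGD ontologies, and this class has computable polynomial bounds if $\mathrm P=\mathrm{NP}$.

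## Introduction

Existential rules, or tuple-generating dependencies (TGDs), are a standard way to write ontologies for ontology-mediated query answering (OMQA). Query answering under arbitrary TGDs is undecidable, so much effort has gone into classes with polynomial data complexity. Examples are weakly acyclic TGDs (Fagin et al. 2005), linear and guarded TGDs (Calì, Gottlob, and Lukasiewicz 2012), and sticky TGDs (Calì, Gottlob, and Pieris 2012). It is natural to ask whether this search can end with a tractable language that expresses everything tractable.

Expressive power is measured in two ways. The *data expressive power* of a language consists of the database queries given by an ontology together with a fixed query. Its *program expressive power* (Arenas, Gottlob, and Pieris 2014) consists of the sets of database-query pairs given by an ontology alone.

For unrestricted TGDs both are understood. Rudolph and Thomazo (2015) proved that TGDs express exactly the recursively enumerable homomorphism-closed queries. Zhang (2021), building on Zhang, Zhang, and You (2016), obtained the corresponding characterization of program expressive power. Bourgaux et al. (2021) showed that TGDs with terminating standard chase capture the decidable homomorphism-closed queries, and that no recursively enumerable class of rule sets does so.

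Less is known about polynomial time. Some homomorphism-closed polynomial-time queries lie outside Datalog (Dawar and Kreutzer 2008), and even outside order-invariant Datalog (Rudolph and Thomazo 2016). These results exclude particular languages. Zhang et al. (2020) proved that no tractable OMQA language has maximum program expressive power. Their argument diagonalizes across infinitely many queries, each of them first-order rewritable, and its ontology is not closed under homomorphisms. It leaves open whether one tractable language can express every tractable TGD query.

We study this question for languages with *explicit* bounds, where an evaluation algorithm and its time bound can be computed from the ontology and the query. Gurevich (1988) makes the same requirement in his definition of a logic for polynomial time. Every language with a computable translation into Datalog or fixed-point logic meets it, including the four classes above. We obtain three results.

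1. Suppose that some disjoint NP-pair is subexponentially hard for circuits at all large lengths. Then every language of homomorphism-closed queries with explicit quasi-polynomial bounds misses a polynomial-time atomic query defined by TGDs (Theorem 8 and Corollary 10). For explicit polynomial bounds, a computable superpolynomial lower bound together with derandomization suffices.
2. Under either assumption, no recursively enumerable fragment of least fixed-point logic captures its homomorphism-closed queries. Likewise, no language with explicit polynomial bounds captures the tractable constraint satisfaction problems with countable templates (Corollary 11).
3. Unconditionally, a decidable class of TGD sets defines exactly the tractable TGD ontologies. It has explicit exponential bounds, and explicit polynomial bounds if $\mathrm P=\mathrm{NP}$ (Theorem 12).

Plain diagonalization does not give the first result. The diagonal query must run in one fixed polynomial time, while the language has queries of every degree. We use instead the fact that a homomorphism can map a large database to a small one. A machine that answers correctly on certain small databases is thereby committed to answers on much larger ones.

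We design small databases whose commitments depend on a long computation. If the computation rejects, they can be met in polynomial time. If it accepts, they include separating the hard NP-pair. We then take the computation to be the test of whether the machine answers correctly on these same small databases. Hardness forces the test to reject. Hence the commitments can be met in polynomial time, and the machine does not meet them.

## Preliminaries

**Databases and Queries.** Schemas are finite. A *database* $D$ is a finite nonempty set of facts, and $adom(D)$ is its set of constants. A *homomorphism* $h:D\to D'$ is a map from $adom(D)$ to $adom(D')$ with $h(D)\subseteq D'$. It need not fix any constant. A *Boolean query* is an isomorphism-closed class $K$ of databases over a schema. It is *homomorphism-closed* if $D\in K$ and $D\to D'$ imply $D'\in K$.

A Boolean conjunctive query (BCQ) $q$ may contain constants, and $h(q)$ is obtained by applying $h$ to them. We write $\|D\|$ and $\|q\|$ for the lengths of fixed binary encodings, which we take to be at least 4. Logarithms are to base 2.

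**Existential Rule Languages.** A *TGD* is a sentence $\forall\bar x\forall\bar y(\phi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z))$, where $\phi$ and $\psi$ are constant-free conjunctions of relational atoms and $\phi$ may be empty. A *disjunctive TGD* (DTGD) allows a disjunction of such conjunctions in place of $\psi$.

**OMQA-ontologies.** Fix disjoint schemas $\mathscr D$ and $\mathscr Q$. A *pair* $(D,q)$ consists of a $\mathscr D$-database and a $\mathscr Q$-BCQ whose constants lie in $adom(D)$. A rule set $\Sigma$ *defines* the set $[\![\Sigma]\!]$ of pairs with $D\cup\Sigma\vDash q$.

For a set $P$ of pairs, let $cl(P)$ consist of the pairs $(D,q)$ for which there are $(D_1,q_1),\dots,(D_k,q_k)\in P$ and homomorphisms $h_j:D_j\to D$ such that
$$h_1(q_1)\wedge\dots\wedge h_k(q_k)\vDash q .$$
One conjunct for each atom of $q$ is always enough. Entailment between BCQs survives substitution of constants, so $cl(cl(P))=cl(P)$.

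We call $O$ a *homomorphic ontology* if $O=cl(O)$. In the terms of Zhang (2021), these are the OMQA$[\mathsf{CQ}]$-ontologies closed under database homomorphisms and constant substitutions.

**Theorem 1** (Zhang, Zhang, and You 2016; Zhang 2021). *A set of pairs is defined by a finite set of TGDs iff it is defined by a finite set of DTGDs iff it is a recursively enumerable homomorphic ontology.*

This combines Theorems 1, 6 and 8 of Zhang (2021). The first two are applied after extending the ontology by the unions of conjunctive queries that it entails.

An ontology is *tractable* if, for some constant $c$, membership of $(D,q)$ is decidable in time $\|D\|^{\|q\|^c}$.

**Languages and Explicit Bounds.** A *language* is a decidable set of theories, each of which denotes a homomorphic ontology $O_\theta$. Every decidable class of finite sets of TGDs or DTGDs is a language. A language *expresses* a Boolean query $K$ if $K=\{D:(D,q)\in O_\theta\}$ for some theory $\theta$ and some constant-free BCQ $q$.

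A language has *explicit polynomial bounds* if from $\theta$ and $q$ one can compute a Turing machine $M$ and a number $c$ such that $M$ decides $\{D:(D,q)\in O_\theta\}$ within $\|D\|^c$ steps. Explicit *quasi-polynomial* and *exponential* bounds are defined with $2^{(\log\|D\|)^c}$ and $2^{\|D\|^c}$ steps, respectively.

Our lower bound uses only the following abstraction. A *clocked list* is a computable sequence $(M_\nu,c_\nu)_{\nu\ge0}$ in which each $M_\nu$ decides a homomorphism-closed Boolean query within the bound given by $c_\nu$. A nonempty language with explicit bounds yields a clocked list of the queries it expresses.

**Hardness Assumptions.** A *disjoint NP-pair* consists of disjoint sets $U,V\in\mathrm{NP}$ (Grollmann and Selman 1988). A circuit *separates* the pair at length $m$ if it accepts all of $U\cap\{0,1\}^m$ and rejects all of $V\cap\{0,1\}^m$. To *estimate* a circuit is to compute its acceptance probability to within $1/20$. We use either of two assumptions.

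- **(H1)** For some disjoint NP-pair and some $\varepsilon>0$, separating circuits need size $2^{m^\varepsilon}$ at all large lengths $m$.
- **(H2)** Circuits can be estimated in deterministic polynomial time. Moreover, for some disjoint NP-pair and some computable, nondecreasing, unbounded function $f$, separating circuits need size $m^{f(m)}$ at all large lengths $m$.

Assumption (H1) holds if some problem in $\mathrm{NP}\cap\mathrm{coNP}$, such as the decision version of factoring, needs circuits of that size. The first half of (H2) holds if some problem in $\mathrm E$ needs circuits of size $2^{\Omega(m)}$ at all large lengths (Impagliazzo and Wigderson 1997).

**Theorem 2** (Nisan and Wigderson 1994; Babai et al. 1993). *Suppose that, for some $\varepsilon>0$, a problem in $\mathrm{EXP}$ needs circuits of size $2^{m^\varepsilon}$ at all large lengths. Then circuits of size $s$ can be estimated in deterministic time $2^{(\log s)^{O(1)}}$.*

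Theorem 2 applies under (H1), because a circuit for $U$ separates $(U,V)$.

## Locks

This section constructs the small databases described in the introduction. Nothing in it depends on a hardness assumption.

**Databases as Automata.** Let $\mathscr A$ be the schema with unary symbols $S,F$ and binary symbols $E_0,E_1$. We read an $\mathscr A$-database $D$ as a nondeterministic automaton over $\{0,1\}$, with transitions $E_0,E_1$ and final states $F$. If $S(c)\in D$, then $L(D,c)$ is the set of words accepted from $c$. A homomorphism $h:D\to D'$ gives $L(D,c)\subseteq L(D',h(c))$.

For a finite nonempty set $L$ of words, let $Tr(L)$ be its prefix tree, with the root marked $S$ and the words of $L$ marked $F$. If $D$ is deterministic and $L\subseteq L(D,c)$, then
$$Tr(L)\to D, \tag{1}$$
by sending each prefix to the state it reaches from $c$.

**Succinct Graphs and Codes.** A *succinct graph* $\Gamma$ is a circuit that maps each edge name $e\in\{0,1\}^t$ to two endpoints $u_e,v_e\in\{0,1\}^w$. Loops and parallel edges are allowed. We call $\Gamma$ *$\delta$-far* if every 3-coloring leaves at least $\delta2^t$ edges monochromatic. Throughout, $1/\delta\ge2$ is an integer written in unary.

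The next two lemmas follow from known results on probabilistically checkable proofs and on extractors. They are derived in the appendix.

**Lemma 3.** *There is a polynomial-time algorithm that takes a number $\tau$ in unary and an input-free machine $W$ with $|W|\le\tau$, and returns $\delta$ and a succinct graph $\Gamma$ with $t=O(\tau)$. If $W$ accepts within $2^\tau$ steps, then $\Gamma$ is 3-colorable. Otherwise $\Gamma$ is $\delta$-far.*

**Lemma 4.** *For all $n,t,\delta$ there is a code $G:\{0,1\}^n\to(\{0,1\}^t)^\ell$, uniformly computable in time $\mathrm{poly}(n,t,1/\delta)$, with the following property. Given lists $\Lambda_1,\dots,\Lambda_\ell\subseteq\{0,1\}^t$, each of size at most $s\le(1-\delta)2^t$, the set*
$$\{a: G(a)_i\in\Lambda_i\text{ for all }i\}$$
*can be computed in time $\mathrm{poly}(n,t,1/\delta,s)$.*

**The Construction.** A *lock* is a triple $(\varphi,\Gamma,\delta)$, where $\varphi$ is an unsatisfiable 3CNF formula with $n$ variables and $\Gamma$ is a succinct graph. The lock is *open* if $\Gamma$ is 3-colorable, and *sealed* if $\Gamma$ is $\delta$-far. Its size is the length of its description, so $2^t$ may be far larger than its size.

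A *record* is a string of $d=t+2w+4$ bits. It is read as an edge name followed by two vertex fields, each with a two-bit color field. Let $\Pi$ be the set of six ordered pairs of distinct colors from $\{1,2,3\}$. For an edge $e$ and $\gamma=(\gamma_1,\gamma_2)\in\Pi$, put
$$rec(e,\gamma)=(e,u_e,\gamma_1,v_e,\gamma_2).$$
Records of this form are *proper*. Two records *clash* if a vertex field of one equals a vertex field of the other and the attached color fields differ.

Let $\mathbb F$ be a field of characteristic 2 with $2d\le|\mathbb F|<4d$. We also read a record $r$ as a polynomial of degree less than $d$ whose coefficients are its bits. Its value at $\beta\in\mathbb F$ is written $r(\beta)$.

Lemma 4 gives two codes,
$$G:\{0,1\}^n\to(\{0,1\}^t)^\ell\qquad\text{and}\qquad G':\{0,1\}^n\to\mathbb F^\ell,$$
the first with parameter $\delta/2$ and the second with parameter $1/2$. We add constant coordinates to make their lengths equal.

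A *slot* is a triple $\sigma=(i,j,k)\in\{1,\dots,\ell\}^3$. Give the clauses $C$ of $\varphi$ and the slots $\sigma$ distinct binary tags $\langle C\rangle$ and $\langle\sigma\rangle$ of one common length. For $a\in\{0,1\}^n$, let $a|_C$ be its restriction to the variables of $C$.

Let $a,b\in\{0,1\}^n$, and let $\kappa$ and $\lambda$ assign an element of $\Pi$ to every slot. The *yes-set* $Y(a,\kappa)$ consists of these words:

- $\langle C\rangle\,a|_C$ for every clause $C$;
- $\langle\sigma\rangle\,rr$ for every slot $\sigma=(i,j,k)$, where $r=rec(G(a)_i,\kappa_\sigma)$.

The *no-set* $Z(b,\lambda)$ consists of these words:

- $\langle C\rangle\,\alpha$ for every clause $C$ and every $\alpha$ such that $\alpha\oplus b|_C$ satisfies $C$;
- $\langle\sigma\rangle\,rr'$ for every slot $\sigma=(i,j,k)$ and all records $r,r'$ such that $r(G'(b)_k)=r'(G'(b)_k)$ and $r$ does not clash with $rec(G(b)_j,\lambda_\sigma)$.

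A yes-set can be written down in polynomial time. A no-set is large, but a deterministic acyclic automaton for it can be built in polynomial time. While reading a slot word, this automaton stores the tag, the position, the partial sum of $r(\beta)+r'(\beta)$ for $\beta=G'(b)_k$, and a constant number of flags that compare $r$ with one fixed record.

No yes-set is contained in a no-set:
$$Y(a,\kappa)\not\subseteq Z(b,\lambda), \tag{2}$$
since otherwise $a\oplus b$ would satisfy $\varphi$.

Now let $L$ be any set of words. For a slot $\sigma$, put
$$R_\sigma=\{r:\langle\sigma\rangle rr\in L\},\qquad I_\sigma=\{e: rec(e,\gamma)\in R_\sigma\text{ for some }\gamma\in\Pi\},$$
where $r$ ranges over records. We use three terms.

- The slot $\sigma$ is *blurred* if $L$ contains a word $\langle\sigma\rangle rr'$ with records $r\ne r'$.
- The slot $\sigma$ is *dense* if $|I_\sigma|>(1-\delta/2)2^t$.
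- The set $L$ is *heavy* if, for some $i$, every slot $(i,j,k)$ is blurred or dense.

The *family $\mathcal K$ of the lock* consists of the sets that contain a yes-set, together with the heavy sets that are contained in no no-set.

**Proposition 5.** *The family $\mathcal K$ is closed under supersets. Every yes-set belongs to it. The no-sets and the empty set do not.*

*Proof.* Each of the following passes to supersets: containing a yes-set, being heavy, and being contained in no no-set. A subset of a no-set contains no yes-set by (2), so it is not in $\mathcal K$. ∎

**Sealed Locks.** When the lock is sealed, one of the two quantifiers in the definition of $\mathcal K$ can always be searched exhaustively.

**Proposition 6.** *There is a polynomial-time algorithm that, given a sealed lock and a nondeterministic automaton, decides whether the set $L$ accepted by the automaton belongs to $\mathcal K$.*

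*Proof.* Let the automaton have $s$ states.

*Testing whether $L$ is heavy.* The words $\langle\sigma\rangle rr'$ with $r\ne r'$ are accepted by a small automaton that guesses a position where $r$ and $r'$ differ. So we can test whether $\sigma$ is blurred, and find a witness if it is.

Suppose $\sigma$ is not blurred. For each $r\in R_\sigma$, fix an accepting run on $\langle\sigma\rangle rr$ and take its state after $\langle\sigma\rangle r$. If $r\neq r'$ gave the same state, then $\langle\sigma\rangle rr'$ would be accepted. Hence
$$|I_\sigma|\le|R_\sigma|\le s. \tag{3}$$
We list $R_\sigma$ bit by bit, keeping only the prefixes that extend to an accepted word $\langle\sigma\rangle rr'$. There are at most $s$ such prefixes of each length. From $R_\sigma$ we compute $I_\sigma$. Thus we can decide whether $L$ is heavy.

*Case 1: $L$ is not heavy.* Then $L\in\mathcal K$ iff $L$ contains a yes-set. For each $i$, choose a slot $\sigma=(i,j,k)$ that is neither blurred nor dense, and let $\Lambda_i=I_\sigma$. This list has size at most $s$ and at most $(1-\delta/2)2^t$. If $Y(a,\kappa)\subseteq L$, then $G(a)_i\in\Lambda_i$ for all $i$.

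Lemma 4 lists all such $a$ in polynomial time. For each of them we check the clause words, and we try the six values of $\kappa_\sigma$ separately for each slot.

*Case 2: $L$ is heavy, as witnessed by $i$.* By (2), $L\in\mathcal K$ iff $L$ is contained in no no-set.

For a given $b$, we can test in polynomial time whether $L\subseteq Z(b,\lambda)$ for some $\lambda$. We check that every word of $L$ begins with a tag, and then treat the tags separately. The words of $Z(b,\lambda)$ with tag $\langle\sigma\rangle$ depend on $\lambda$ only through $\lambda_\sigma$. Each check is an inclusion of a nondeterministic automaton in a deterministic one. It remains to list polynomially many candidates for $b$.

*Case 2a: for every $k$, some slot $(i,j,k)$ is blurred.* For each $k$, take a witness $\langle\sigma\rangle rr'$ in such a slot, and let $\Lambda_k$ be the set of roots in $\mathbb F$ of the nonzero polynomial $r-r'$. Then $|\Lambda_k|<d\le|\mathbb F|/2$. If $L\subseteq Z(b,\lambda)$, then $G'(b)_k\in\Lambda_k$ for all $k$. Lemma 4 lists the candidates.

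*Case 2b: for some $k$, no slot $(i,j,k)$ is blurred.* All these slots are then dense. By (3) we have $2^t\le2s$, so we can afford to enumerate the edges of $\Gamma$.

Fix $j$ and let $\sigma=(i,j,k)$. Call a vertex *ambiguous* if the proper records in $R_\sigma$ give it more than one color. Let $\Lambda_j$ be the set of edges with no ambiguous endpoint.

Suppose $L\subseteq Z(b,\lambda)$. If the edge $G(b)_j$ had an ambiguous endpoint, then some record of $R_\sigma$ would clash with $rec(G(b)_j,\lambda_\sigma)$. Hence $G(b)_j\in\Lambda_j$.

To bound $|\Lambda_j|$, give each vertex that receives exactly one color from these records that color, and color the other vertices arbitrarily. Every edge in $I_\sigma\cap\Lambda_j$ is now properly colored. As $\Gamma$ is $\delta$-far, there are at most $(1-\delta)2^t$ such edges. Fewer than $(\delta/2)2^t$ edges lie outside $I_\sigma$. Therefore $|\Lambda_j|\le(1-\delta/2)2^t$, and Lemma 4 again lists the candidates in polynomial time. ∎

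**Open Locks.** Let $(U,V)$ be a disjoint NP-pair. For each $m$, the Cook–Levin construction gives 3CNF formulas $\varphi_U(x,y)$ and $\varphi_V(x,y')$, where $x$ consists of $m$ variables and $y,y'$ are disjoint. They satisfy $x\in U\Leftrightarrow\exists y\,\varphi_U$ and $x\in V\Leftrightarrow\exists y'\varphi_V$. The formula
$$\varphi_m=\varphi_U\wedge\varphi_V$$
is unsatisfiable and is computable in time $\mathrm{poly}(m)$. A clause that occurs in both parts counts as two clauses. We write assignments as triples $(x,y,y')$.

**Proposition 7.** *Let $(\varphi_m,\Gamma,\delta)$ be an open lock, and let $\pi$ be a proper 3-coloring of $\Gamma$. Given $\pi$ and $x\in\{0,1\}^m$, one can sample a finite set $L_x$ of words, in time polynomial in $2^t$ and the size of the lock, with these properties.*

1. *If $x\in U$, then $L_x\supseteq Y(a,\kappa)$ for a uniformly distributed random variable $(a,\kappa)$.*
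2. *If $x\in V$, then $L_x\subseteq Z(b,\lambda)$ for a uniformly distributed random variable $(b,\lambda)$.*

*Proof.* Choose a mask $z\in\{0,1\}^n$ and, for each slot $\sigma$, a permutation $\rho_\sigma$ of the colors. All choices are uniform and independent. Write $\pi_\sigma(e)=(\rho_\sigma\pi(u_e),\rho_\sigma\pi(v_e))$, which lies in $\Pi$. Let $L_x$ consist of these words:

- $\langle C\rangle(\alpha\oplus z|_C)$, for every clause $C$ of $\varphi_U$ and every assignment $\alpha$ to its variables that satisfies $C$ and agrees with $x$;
- $\langle C\rangle\,((x,0,0)\oplus z)|_C$, for every clause $C$ of $\varphi_V$;
- $\langle\sigma\rangle rr$ with $r=rec(e,\pi_\sigma(e))$, for every slot $\sigma$ and every edge $e$.

Suppose $x\in U$, and fix a witness $y$. Put $a=z\oplus(x,y,0)$, and put $\kappa_\sigma=\pi_\sigma(G(a)_i)$ for $\sigma=(i,j,k)$. The word of $Y(a,\kappa)$ for a clause of $\varphi_U$ is in $L_x$ because $(x,y)$ satisfies that clause. Its word for a clause of $\varphi_V$ is in $L_x$ because $y$ does not occur there. Its slot words are in $L_x$ by definition. The string $a$ is uniform. Given $z$, the pairs $\kappa_\sigma$ are independent and uniform in $\Pi$. This proves the first property.

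Suppose $x\in V$, and fix a witness $y'$. Put $b=z\oplus(0,0,y')$ and $\lambda_\sigma=\pi_\sigma(G(b)_j)$. As before, $(b,\lambda)$ is uniform. Adding $b|_C$ to the assignment in a clause word of $L_x$ gives $\alpha$ for a clause of $\varphi_U$, and gives $(x,0,y')|_C$ for a clause of $\varphi_V$. Both satisfy $C$. In a slot word of $L_x$ the two records are equal. They do not clash with $rec(G(b)_j,\lambda_\sigma)$, because all colors involved come from the single coloring $\rho_\sigma\pi$. Hence $L_x\subseteq Z(b,\lambda)$. ∎

## Languages with Quasi-polynomial Bounds

We now build locks that open exactly when a listed machine classifies their yes-sets and no-sets well enough to pass a test.

**Inexpressibility.** The following theorem is our main result.

**Theorem 8.** *Assume (H1). There is a constant $k_0$ such that every clocked list over $\mathscr A$ with quasi-polynomial bounds misses a homomorphism-closed query decidable in time $O(\|D\|^{k_0})$. Under (H2), the same holds for clocked lists with polynomial bounds.*

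To prove it, fix the hard pair $(U,V)$ and a clocked list $(M_\nu,c_\nu)_{\nu\ge0}$. We use two functions $g=g(m)$ and $\tau=\tau(m)$, defined for $m\ge4$.

- Under (H1), let $g=\lfloor\log\log m\rfloor$ and $\tau=2^{g^3}$.
- Under (H2), compute $f(1),f(2),\dots$ for $m$ steps in total. Let $g$ be the largest integer at most $\log\log m$ such that a value at least $g^4$ has appeared, or 0 if there is none. Let $\tau=g^2\lceil\log m\rceil$.

In both cases $g$ and $\tau$ are computable in time $\mathrm{poly}(m)$. Both $g$ and $\tau/\log m$ tend to infinity, and $\tau\le m$ for large $m$. Under (H2), also $g^4\le f(m)$.

Let $\nu(m)$ be the exponent of the largest power of 2 dividing $m$. Call $m$ *active* if the program that generates the list, run on input $\nu(m)$, prints $M_{\nu(m)}$ and the unary number $c_{\nu(m)}$ within $g(m)$ steps. Every index $\nu$ equals $\nu(m)$ for infinitely many active $m$.

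By Kleene's recursion theorem, there is a machine $W$ that has access to its own description and works as follows on input $m$. We write $W_m$ for $W$ with the binary input $m$ built in, so $|W_m|=O(\log m)$.

1. Reject if $m$ is not active or $|W_m|>\tau$.
2. Apply Lemma 3 to $W_m$ and $\tau$, obtaining $\Gamma_m$ and $\delta_m$. Form the lock $(\varphi_m,\Gamma_m,\delta_m)$.
3. For this lock, let $A_m(a,\kappa)$ be $Tr(1^m0\cdot Y(a,\kappa))$. Let $B_m(b,\lambda)$ be the deterministic acyclic automaton for $1^m0\cdot Z(b,\lambda)$, with only its initial state marked $S$. Both are $\mathscr A$-databases computable in time $\mathrm{poly}(m)$ from their arguments.
4. Compute, each to within $0.1$, the probabilities
$$p_m^+=\Pr_{a,\kappa}[M_{\nu(m)}\text{ accepts }A_m(a,\kappa)],\qquad p_m^-=\Pr_{b,\lambda}[M_{\nu(m)}\text{ rejects }B_m(b,\lambda)].$$
5. Accept iff both computed values are at least $0.9$.

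Step 4 is deterministic. It estimates two circuits, which sample the arguments to within statistical distance $1/20$, build the database, and simulate $M_{\nu(m)}$.

**Lemma 9.** *For all large $m$, we have $|W_m|\le\tau$, and $W_m$ rejects.*

*Proof.* The first claim holds because $\tau/\log m\to\infty$. For the second, we may assume that $m$ is active. Then $|M_{\nu(m)}|\le g$ and $c_{\nu(m)}\le g$.

We first bound the running time of $W_m$. Under (H1), the databases in Step 3 satisfy $\log\|D\|\le2^{g+O(1)}$. The circuits in Step 4 therefore have size $2^{2^{O(g^2)}}$, and by Theorem 2 they are estimated in time $2^{2^{O(g^2)}}$. Under (H2), both the size and the time are $m^{O(g)}$. In either case, $W_m$ halts within $2^\tau$ steps once $m$ is large.

Suppose that $W_m$ accepts for such an $m$. Then $p_m^+\ge0.8$ and $p_m^-\ge0.8$, and the lock is open by Lemma 3. Fix a proper coloring of $\Gamma_m$. Given $x\in\{0,1\}^m$, sample $L_x$ as in Proposition 7, and run $M_{\nu(m)}$ on
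$$D_x=Tr(1^m0\cdot L_x).$$

If $x\in U$, then (1) gives $A_m(a,\kappa)\to D_x$ for a uniform $(a,\kappa)$. The query decided by $M_{\nu(m)}$ is homomorphism-closed, so $D_x$ is accepted with probability at least $0.8$. If $x\in V$, then (1) gives $D_x\to B_m(b,\lambda)$ for a uniform $(b,\lambda)$, so $D_x$ is rejected with probability at least $0.8$.

A majority vote over $O(m)$ independent runs has error below $2^{-m}$. By the union bound, one setting of the random choices is correct for every $x\in U\cup V$ of length $m$. Wiring in this setting and the coloring gives a circuit that separates $(U,V)$ at length $m$.

It remains to bound the size of this circuit. The database $D_x$ has size $2^{O(\tau)}$ and is built within that time. Under (H1), the circuit has size
$$2^{O(\tau)^{g}}=2^{2^{O(g^4)}}=2^{m^{o(1)}}.$$
Under (H2), it has size $2^{O(\tau g)}=m^{O(g^3)}$, which is eventually less than $m^{f(m)}$. In both cases the assumption leaves only finitely many such $m$. ∎

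*Proof of Theorem 8.* Choose $m_0$ so that the conclusion of Lemma 9 holds for all $m\ge m_0$. For each such $m$, active or not, Lemma 3 applied to $W_m$ and $\tau$ gives a sealed lock $(\varphi_m,\Gamma_m,\delta_m)$. Let $\mathcal K_m$ be its family.

Let $K$ consist of the $\mathscr A$-databases $D$ that satisfy one of these conditions:

- $E_0\cup E_1$ has a directed cycle in $D$;
- there are $S(c)\in D$ and $m\ge m_0$ such that $\{\omega:1^m0\,\omega\in L(D,c)\}\in\mathcal K_m$.

Homomorphisms preserve the first condition, and by Proposition 5 they preserve the second. So $K$ is homomorphism-closed.

To decide $K$, first test for a cycle. If there is none, the set in the second condition is empty for $m\ge|adom(D)|$, and the empty set is not in $\mathcal K_m$. For each $c$ and each smaller $m\ge m_0$, construct the lock and apply Proposition 6. Constructing the lock uses only the description of $W_m$ and does not run it. The total time is therefore $O(\|D\|^{k_0})$, where $k_0$ does not depend on the list.

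Let $m\ge m_0$. By Proposition 5, every $A_m(a,\kappa)$ is in $K$. No $B_m(b,\lambda)$ is in $K$: it is acyclic, it gives a no-set for $m$, and it gives the empty set for every other value.

Suppose $M_\nu$ decides $K$. Take an active $m\ge m_0$ with $\nu(m)=\nu$. Then $p_m^+=p_m^-=1$, so $W_m$ accepts. This contradicts the choice of $m_0$. ∎

**Consequences.** The missing query separates languages in both data and program expressive power.

**Corollary 10.** *Let $\mathcal L$ be a language over $(\mathscr A,\mathscr Q)$ with $\mathscr Q\neq\emptyset$. Suppose that (H1) holds and $\mathcal L$ has explicit quasi-polynomial bounds, or that (H2) holds and $\mathcal L$ has explicit polynomial bounds. Then there are a finite set $\Sigma$ of TGDs and a constant-free atomic BCQ $q_0$ such that $[\![\Sigma]\!]$ is tractable and $\mathcal L$ does not express $\{D:D\cup\Sigma\vDash q_0\}$. In particular, no theory of $\mathcal L$ denotes $[\![\Sigma]\!]$.*

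*Proof.* We may assume that $\mathcal L$ is nonempty. Apply Theorem 8 to its clocked list to obtain $K$. Fix any constant-free atomic BCQ $q_0$. The set $\{(D,q):D\in K,\ q_0\vDash q\}$ is a tractable homomorphic ontology, and Theorem 1 gives $\Sigma$. ∎

Adding $\Sigma$ to a language preserves explicit polynomial bounds. So, under either assumption, every language over $(\mathscr A,\mathscr Q)$ with such bounds has a strictly more expressive extension with such bounds.

The query $K$ has two further properties. Below, a *constraint satisfaction problem* (CSP) is the class of databases that map homomorphically to a fixed countable structure.

**Corollary 11.** *Assume (H1) or (H2), and work over $\mathscr A$.*

1. *No recursively enumerable set of sentences of least fixed-point logic (LFP) defines exactly the homomorphism-closed LFP queries on finite structures.*
2. *No computable sequence of polynomially clocked machines decides exactly the polynomial-time CSPs.*

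*Proof.* A set as in the first statement gives a clocked list with polynomial bounds. It suffices to show that the resulting query $K$ is LFP-definable.

Take the quotient of $D$ by the largest bisimulation that respects $S$ and $F$. This preserves the sets $L(D,c)$. It also preserves the existence of an infinite path, and hence of a cycle. So $D\in K$ iff the quotient is in $K$. The quotient, together with a linear order on it, can be interpreted in $D$ in LFP (Otto 1999). On ordered structures LFP defines all polynomial-time queries (Vardi 1982; Immerman 1986). Thus $K$ is LFP-definable.

For the second statement, complementing the machines gives a clocked list. The complement of the resulting $K$ is closed under disjoint unions and under homomorphic preimages. It is therefore the CSP of the disjoint union of its members, taken up to isomorphism. This CSP is in P and is missing from the sequence. ∎

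## Languages with Exponential Bounds

The tractable ontologies do have a decidable syntax. What Theorem 8 excludes is efficient evaluation of such a syntax within explicit bounds.

**Characterization.** The next theorem needs no hardness assumption.

**Theorem 12.** *For all disjoint schemas $\mathscr D$ and $\mathscr Q$, there is a decidable class of finite TGD sets that defines exactly the tractable homomorphic ontologies over $(\mathscr D,\mathscr Q)$. It has explicit exponential bounds. If $\mathrm P=\mathrm{NP}$, it has explicit polynomial bounds.*

*Proof.* An *index* $\theta=(M,c)$ consists of a machine and a number $c\ge1$. The *weight* of a pair $(D,q)$ is $\|D\|^{\|q\|^c}$. The pair is *accepted* if $M$ accepts it within that many steps. Let $P_s$ be the finite set of accepted pairs of weight at most $s$.

Call $s$ *sound* if every pair of weight at most $s$ in $cl(P_s)$ is accepted. The sound numbers form an initial segment of the natural numbers that contains 0. Define the homomorphic ontology
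$$O_\theta=cl\Big(\bigcup_{s\text{ sound}}P_s\Big).$$

*The ontologies $O_\theta$ are exactly the tractable homomorphic ones.* If all numbers are sound, then $O_\theta$ is the set of accepted pairs, which is tractable. Otherwise $O_\theta=cl(P)$ for a fixed finite set $P$. Given $D$, we then form the conjunction of the polynomially many queries $h(q')$ with $(D',q')\in P$ and $h:D'\to D$. Testing whether it entails $q$ takes time $\|D\|^{O(\|q\|)}$.

Conversely, a tractable homomorphic ontology $O$ is the set of accepted pairs of some index $\theta$. Since $cl(O)=O$, all numbers are sound, and $O_\theta=O$.

*Explicit bounds.* Let $(D,q)$ have weight $s_1$, and let $s$ be the largest sound number at most $s_1$. We claim that
$$(D,q)\in O_\theta\iff(D,q)\in cl(P_s).$$
If $s<s_1$, then $s$ is the largest sound number of all, and the claim is immediate. If $s=s_1$ and the pair lies in $cl(P_{s'})$ for a larger sound $s'$, then the pair is accepted, so it lies in $P_s$.

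A witness for membership in $cl(P_s)$ needs at most $\|q\|$ pairs, each of length $O(s)$. Hence membership in $cl(P_s)$ and unsoundness of $s$ are NP properties when $\theta$ is part of the input and $s$ is unary. It follows that $O_\theta$ is uniformly decidable in time $2^{\mathrm{poly}(|\theta|,s_1)}$, and in time $\mathrm{poly}(|\theta|,s_1)$ if $\mathrm P=\mathrm{NP}$. For fixed $\theta$ and $q$, the weight $s_1$ is a computable power of $\|D\|$. This gives the stated bounds.

*Translation into TGDs.* Enumerate the indices as $\theta_1,\theta_2,\dots$. Extend $\mathscr D$ by three fresh symbols, and use them to form a directed path $C_n$ with $n$ edges and marked first and last elements. Then $C_n\to C_{n'}$ iff $n=n'$. Let
$$O^*=cl\{(D\uplus C_n,q): n\ge1,\ (D,q)\in O_{\theta_n}\}.$$
This is a recursively enumerable homomorphic ontology, so by Theorem 1 it is defined by a finite set $\Sigma^*$ of TGDs. Let $\Sigma_n$ be $\Sigma^*$ together with the TGD that has an empty body and asserts the existence of $C_n$.

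For a pair $(D,q)$ over $(\mathscr D,\mathscr Q)$, we have $D\cup\Sigma_n\vDash q$ iff $(D\uplus C_n,q)\in O^*$. A homomorphism $D'\uplus C_{n'}\to D\uplus C_n$ forces $n'=n$ and maps $D'$ to $D$. So the latter condition is equivalent to $(D,q)\in cl(O_{\theta_n})=O_{\theta_n}$. The class $\{\Sigma_n:n\ge1\}$ is decidable, and $\theta_n$ can be recovered from $\Sigma_n$. ∎

An unconditional proof of Corollary 10 would therefore prove $\mathrm P\ne\mathrm{NP}$.

## Conclusion and Related Work

Under (H1) or (H2), no language of TGDs or DTGDs with explicit polynomial bounds expresses all tractable TGD queries. If $\mathrm P=\mathrm{NP}$, one such language defines all tractable TGD ontologies. We do not know whether $\mathrm P\ne\mathrm{NP}$ alone gives the negative result. The proof does not cover languages whose time bounds are not computable. It also does not cover rules with equality under unique names, since it relies on non-injective homomorphisms.

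The closest results in OMQA are the diagonalizations of Zhang et al. (2020) and Bourgaux et al. (2021), discussed in the introduction. In descriptive complexity, Chen and Flum (2010) combined computable time bounds with a hardness assumption to rule out effective p-optimal proof systems. They also related p-optimal proof systems to one particular logic for polynomial time. Corollary 11 contrasts with two positive results. Homomorphism-closed first-order queries have an effective syntax (Rossman 2008), and so do bisimulation-invariant polynomial-time queries (Otto 1999).

Several parts of the lock are borrowed. The clause words follow the monotone encoding of constraint satisfaction used by Raz and McKenzie (1999) and Göös and Pitassi (2014). The random color permutations come from the zero-knowledge proof of Goldreich, Micali, and Wigderson (1991). The use of extractors as codes follows Ta-Shma and Zuckerman (2004). Polynomial fingerprints, prefix-by-prefix decoding, the fooling-set bound (3), and the fixing of random choices are standard.

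## Appendix: Detailed Proofs

### Proof of Lemma 3

We use the following result (Ben-Sasson et al. 2005; Ben-Sasson and Viola 2014). Every problem decidable in time $2^{O(n)}$ has a nonadaptive probabilistic verifier that runs in time $\mathrm{poly}(n)$ and uses $O(n)$ random bits. On a yes-instance, it accepts some proof with probability 1. On a no-instance, it accepts every proof with probability at most $1/2$.

Apply this to the pairs $(W,1^\tau)$ such that $|W|\le\tau$ and $W$ accepts within $2^\tau$ steps. For each random string $\omega$, the verifier's decision is a circuit of size $\mathrm{poly}(\tau)$ on the queried bits. The textbook reduction from circuit satisfiability to 3-colorability turns it into a graph $\Gamma_\omega$.

This graph contains a triangle with vertices *true*, *false* and *base*, and one vertex adjacent to *base* for each queried proof position. These vertices are shared among the graphs $\Gamma_\omega$, and all other vertices are private. A proper coloring of the shared part extends to $\Gamma_\omega$ iff the verifier accepts the bits it encodes.

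Repeat edges so that every $\Gamma_\omega$ has exactly $2^{t_0}$ edges, where $2^{t_0}=\mathrm{poly}(\tau)$. Let $\Gamma$ be the union of these graphs, with each edge named by $\omega$ and its number in $\Gamma_\omega$. Then $t=O(\tau)$, and a circuit for the endpoints is computable in polynomial time.

A proof that is always accepted gives a proper coloring of $\Gamma$. Conversely, any coloring defines a proof, in which a bit is 1 iff its vertex has the color of *true*. If $\Gamma_\omega$ is properly colored, the verifier accepts this proof on $\omega$. So on a no-instance, at least half of the graphs $\Gamma_\omega$ contain a monochromatic edge. Take $\delta=2^{-t_0-1}$. ∎

### Proof of Lemma 4

We use explicit strong extractors (Guruswami, Umans, and Vadhan 2009; see Reingold, Shaltiel, and Wigderson 2006 for making an extractor strong). There is a constant $C$ with the following property. For all $p,k\ge1$ and $0<\eta\le1/2$ there is a function $Ext_{p,k}(x,y)$, where $x$ has $p$ bits and the output has $k$ bits. It has $\mathrm{poly}(p,k,1/\eta)$ seeds $y$ and is uniformly computable in time $\mathrm{poly}(p,k,1/\eta)$. If $x$ is uniform on a set of size at least $(2^k/\eta)^C$ and $y$ is an independent uniform seed, then $(y,Ext_{p,k}(x,y))$ is within statistical distance $\eta$ of uniform.

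Take $\eta=\delta/2$. The coordinates of $G$ are the triples $(p,k,y)$ with $1\le p\le n$, $1\le k\le t$, and $y$ a seed of $Ext_{p,k}$. Define
$$G(a)_{(p,k,y)}=Ext_{p,k}(a_1\cdots a_p,y)\,0^{t-k}.$$

Given the lists, let $k\ge1$ be least with $s\le(1-\delta)2^k$. Then $k\le t$ and $2^k\le4s+2$. Let $X_p$ be the set of $x\in\{0,1\}^p$ such that
$$Ext_{p,k}(x,y)\,0^{t-k}\in\Lambda_{(p,k,y)}\quad\text{for every seed }y.$$
Membership in $X_p$ can be tested within the required time.

Consider the set of pairs $(y,z)$ with $z\,0^{t-k}\in\Lambda_{(p,k,y)}$. Under the uniform distribution it has probability at most $1-\delta$. It contains $(y,Ext_{p,k}(x,y))$ for every $x\in X_p$ and every seed $y$. Since $\delta>\eta$, the extractor property gives
$$|X_p|<(2^k/\eta)^C=\mathrm{poly}(s,1/\delta).$$

For $p=1,\dots,n$ in turn, extend each surviving string by one bit in both ways, and keep the extensions that lie in $X_p$. At most $|X_p|$ strings survive round $p$. Every $a$ that is consistent with all the lists survives all rounds. Checking the final survivors against all the lists gives the required set in time $\mathrm{poly}(n,t,1/\delta,s)$. ∎
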